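# How Much Is a Structured Measurement Worth? Minimax Regret for Bayesian Optimization with Adaptive Objectives

Claude

*Autonomous unpublished manuscript*

## Abstract

Measuring the whole output of a black-box system lets Bayesian optimization (BO) reuse its data when the objective changes. How much regret this saves, and how rich the measurement must be, has not been quantified. We answer both questions for linear objectives that may react to the past. The unknown operator lies in a vector-valued reproducing kernel Hilbert space (RKHS) with a Matérn-$\nu$ input kernel on $[0,1]^d$ and output eigenvalues $j^{-\alpha}$. Each query returns $r$ linear measurements chosen by the learner. For every $\nu,d,\alpha$ and $r$, we determine the minimax regret up to logarithmic factors. Under full observation it is $T^{(1+\kappa(\alpha))/2}$, where
$$\kappa(\alpha)=\max\Big\{\frac1{1+p},\ \frac2{3+p+\alpha},\ \frac1{2+2\alpha}\Big\},\qquad p=\frac{2\nu}d .$$
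With a single channel, the same formula holds with $\alpha/2$ in place of $\alpha$. Full observation is therefore worth exactly a doubling of the spectral decay exponent, and it leaves the regret exponent unchanged when $\alpha=0$ or $p\le1+\alpha/2$. No trace-class assumption is needed.

## 1 Introduction

Many objectives in BO are functionals of a richer output. A heating bill, for instance, pairs a price profile with a power trajectory. Wang and Jones [1] model such an output as an element $f(x)$ of a Hilbert space, observe it through a linear operator, and optimize linear functionals $m_t$ that may vary over time. Their confidence sets do not involve $m_t$. Their analysis thus tolerates objectives that react to earlier outcomes, as prices react to consumption.

Their theory does not say how much the richer measurement helps. It contains no lower bound, it assumes a trace-class kernel, and its explicit rates require a finite output spectrum. It also suggests a trade-off between scalar and full observation without quantifying it.

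We compute this trade-off. As an illustration, take $d=1$, $\nu=5/2$ and output eigenvalues $j^{-2}$. The rates below ignore logarithms.

| Setting | Regret |
|---|---|
| Fixed objective, minimax rate [3, 4] | $T^{7/12}$ |
| Full observation, Theorem 2 of [1] with the information gain of [5] | at most $T^{5/6}$ |
| Adaptive objectives, one channel (this paper, tight) | $T^{5/8}$ |
| Adaptive objectives, $r\le T^{1/5}$ channels (this paper, tight) | $T^{5/8}r^{-1/8}$ |
| Adaptive objectives, full observation (this paper, tight) | $T^{3/5}$ |

**Contributions.**

1. **A lower bound for every measurement rank.** It holds even when the learner redesigns its measurement in each round. It has three regimes, and in the middle one the input and output smoothness interact.
2. **A matching upper bound.** The main tool is a multiscale regret inequality. It charges each estimation error only for the dimension of the spatial scale at which the error occurs.
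3. **The value of measurement richness.** We identify when additional channels improve the exponent, and how many are needed to match full observation.

### 1.1 Related work

**BO with vector-valued outputs.** Wang and Jones [1] extend the multi-task upper bounds of Chowdhury and Gopalan [2] to Hilbert spaces. For one fixed scalar objective, the minimax Matérn rate is known [3, 4]. The same rate is attainable for adversarial losses when the benchmark is one fixed input [6]. Our benchmark is the best input of each round.

**Adaptive objectives and contexts.** Wu, Braverman and Yang [7] study adversarial preferences in tabular reinforcement learning. The closest work in technique is by Jin [8], who obtains the rate $K^{1/4}\sqrt{DT}$ for $D$-dimensional linear bandits with scalar feedback and adaptive menus of $K\le D$ actions. Two of our ingredients appear there. One is planting a Gaussian direction correlated with the whitened posterior error, block after block. The other is enumerating sequences of repairs to a ridge estimate. Our adversary controls only one functional per round, and our measurements have arbitrary rank. Moreover, a single master algorithm as in [8] would charge every repair at the dimension of the finest scale. Theorem 2 removes this loss.

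**Information-theoretic and multiscale methods.** We build on the entropy analysis of Thompson sampling [9], its version for evolving latent states [10], and its use with minimax duality [11]. Experts indexed by mistakes go back to [12], local polynomial bandits appear in [13], and chaining with partial feedback appears in [14]. Our measurement is a weighted CountSketch [15].

## 2 Problem formulation

**Problem formulation.** Let $\mathcal X=[0,1]^d$ and $\mathcal Y=\ell^2$. The measurement space is $\mathcal M=\mathbb R^r$, read as $\ell^2$ when $r=\infty$. An operator $f:\mathcal X\to\mathcal Y$ is fixed and unknown. Round $t=1,\dots,T$ has three steps.

1. The environment announces $m_t\in\mathcal Y$ with $\|m_t\|\le1$. It may use $f$, all earlier rounds and private randomness.
2. The learner picks $x_t\in\mathcal X$ and a linear map $M_t:\mathcal Y\to\mathcal M$ with $\|M_t\|_{\rm op}\le1$.
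3. The learner observes $y_t=M_tf(x_t)+\delta_t$.

**Assumption 1 (Observation model).** Given everything generated before it, the noise satisfies $\mathbb E\,e^{\langle z,\delta_t\rangle}\le e^{\|z\|^2/2}$ for all $z\in\mathcal M$.

**Assumption 2 (Regularity).** Let $G$ be a Matérn kernel with smoothness $\nu>0$ and $G(x,x)=1$. Let $B=\mathrm{diag}(j^{-\alpha})$ with $\alpha\ge0$. The operator $f$ lies in the unit ball of the RKHS of $G\otimes B$:
$$\|f\|_{\mathcal H}^2=\sum_{j\ge1}j^\alpha\|f_j\|_G^2\le1 .$$

**Remark 1.** Assumption 2 gives $\|f(x)\|\le1$. The operator $B$ is trace class only when $\alpha>1$. The case $\alpha=0$ is the identity operator, which is the choice made in the experiments of [1].

**Performance metric.** Write $F_t(x)=\langle m_t,f(x)\rangle$ and
$$\mathcal R_T=\sum_{t=1}^T\Big(\max_{x\in\mathcal X}F_t(x)-F_t(x_t)\Big).$$
An *instance* consists of $f$ and the rules generating objectives and noise. The minimax regret $\mathfrak R_T(r)$ is the infimum over learners of the supremum over instances of $\mathbb E\mathcal R_T$.

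Constants $c,C,C_i$, and the meaning of "large $T$", depend only on $G$, $d$ and $\alpha$. In particular, they do not depend on $r$.

## 3 Lower bound for a given number of channels

With $p$ and $\kappa$ as in the abstract, define
$$S=\max\Big\{T^{\kappa(\alpha)},\ \big(Tr^{-\alpha/2}\big)^{\kappa(\alpha/2)}\Big\},\qquad v(n)=\max\{n,\ n^2/r\}.$$
The second entry of each maximum is omitted when $r=\infty$. One can think of $v(n)$ as the total variance per query of estimating $n$ output coordinates through $r$ channels.

**Theorem 1.** Under Assumptions 1–2, for large $T$ and every $r$,
$$\mathfrak R_T(r)\ge c\sqrt{TS}.$$

The proof is in Appendix B. The environment places $N$ bumps with $n$-dimensional heights and splits time into $k$ phases. In each phase it announces an objective that secretly favors one bump, and the learner must search for that bump afresh. Enough uncertainty survives for about $\sqrt{Nv(n)}$ phases. The three terms of $\kappa$ correspond to $k=1$, to $k=N$, and to constant $N$.

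### 3.1 Special cases

Theorem 3 will show that Theorem 1 is tight. All rates below are therefore minimax rates up to logarithms.

**Full observation ($r=\infty$).** The rate is $T^{(1+\kappa(\alpha))/2}$, where
$$\kappa(\alpha)=\begin{cases}1/(1+p),&p\le1+\alpha,\\ 2/(3+p+\alpha),&1+\alpha\le p\le1+3\alpha,\\ 1/(2+2\alpha),&p\ge1+3\alpha.\end{cases}$$
This is also the rate for the fixed operator $M=I$ of [1], since any $M_t$ can be applied to a full observation afterwards. Adaptive objectives leave the fixed-objective exponent unchanged exactly when $p\le1+\alpha$.

**One channel ($r=1$).** The rate is $T^{(1+\kappa(\alpha/2))/2}$. It is polynomially worse than full observation exactly when $\alpha>0$ and $p>1+\alpha/2$. The lower bound covers every contextual BO method that sees only the noisy objective value, because that is the choice $M_t=\langle m_t,\cdot\rangle$.

**Intermediate measurements.** For $\alpha>0$, the regret decreases as $r^{-\alpha\kappa(\alpha/2)/4}$ until
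$$r=T^{\frac2\alpha\left(1-\kappa(\alpha)/\kappa(\alpha/2)\right)}.$$
Further channels gain at most logarithmic factors.

## 4 Algorithm and regret analysis

The learner estimates the leading output coordinates by local regression. It treats all remaining error as a short, unknown list of repairs at each spatial scale.

**Scales.** Put $\epsilon=\sqrt{S/T}$. Level $l$ partitions $\mathcal X$ into $N_l=2^{dl}$ dyadic cells, and $L$ is the first level with $N_L>S$. Let $n_l$ be the largest integer $n\ge0$ with
$$v(n)\le W(N_l),\qquad W(N)=\max\{S/N,\ S^2/N^3\}.$$
Then $T^2\ge n_0\ge\dots\ge n_L=0$. Set $I_l=\{j:n_{l+1}<j\le n_l\}$, with $I_L=\emptyset$.

Let $\mathcal P_l$ be the space of functions that are polynomials of degree less than $s=\nu+d/2$ on each level-$l$ cell. Let $\Pi_l$ be the $L^2$ projection onto $\mathcal P_l$, applied coordinatewise, with $\Pi_{-1}=0$. Write $f_{I_l}$ and $f_{>n}$ for the restrictions of $f$ to the indicated coordinates. Telescoping in each coordinate gives
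$$\Pi_Lf=\sum_{l=0}^L(h_l+u_l),\qquad h_l=\Pi_lf_{I_l},\qquad u_l=(\Pi_l-\Pi_{l-1})f_{>n_l}.\tag{1}$$
We call $h_l$ the *head* and $u_l$ the *tail*.

On a cell $Q$, each has the form $\Theta\psi(x)$ for an operator $\Theta:\mathbb R^q\to\mathcal Y$. Here $\psi$ lists the $q$ monomials of degree less than $s$, in coordinates rescaled from $Q$ to the unit cube, divided by $\sqrt q$. Thus $\|\psi\|\le1$ and $\|\Theta\|_{\rm HS}\le C\sup_Q\|\Theta\psi\|$.

**Measurement.** We use $\bar r=\min\{r,n_0\}$ channels. Let $[j]\in\{1,\dots,\bar r\}$ be congruent to $j$ modulo $\bar r$, and let $a_j^{-2}=(1+\log n_0)\lceil j/\bar r\rceil$. After choosing $x_t$, draw fresh independent uniform signs $\sigma_0,\dots,\sigma_{n_0}$ and set
$$M_ty=\tfrac12\Big(\sigma_0\langle m_t,y\rangle e_1+\sum_{j\le n_0}a_j\sigma_jy_je_{[j]}\Big).\tag{2}$$
The rows of the operator given by the sum have disjoint supports and norm at most one, so $\|M_t\|_{\rm op}\le1$. Define
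$$\hat F_t=2\sigma_0y_{t,1},\qquad \hat y_{t,j}=2\sigma_jy_{t,[j]}/a_j .$$
These have conditional means $F_t(x_t)$ and $f_j(x_t)$. Integrating first over the noise and then over the signs shows that their errors are sub-Gaussian, with variance proxies $5$ and $6/a_j^2$.

Clip $\hat F_t$ to $[-\Lambda,\Lambda]$ with $\Lambda=C\sqrt{\log T}$, and round it randomly, without bias, to $Y_t\in\{\pm\Lambda\}$. For $C$ large, the conditional mean of $Y_t$ is within $1/T$ of $F_t(x_t)$.

**Trackers.** A level-$l$ cell $Q$ records its number $t_Q$ of past visits and, summing over those visits,
$$V=I+\sum\psi(x_t)\psi(x_t)^\top,\qquad \hat\Theta=\Big(\sum\hat y_{t,I_l}\psi(x_t)^\top\Big)V^{-1}.$$
It also has two *trackers*, each with a state $(\tilde\Theta,\bar V,\beta)$.

- The tail tracker starts at $(0,I,\epsilon)$ and is never reset.
- The head tracker is reset in round 1 and at the start of every round with $\det V>2\det\bar V$. A reset sets $\tilde\Theta=\hat\Theta$, $\bar V=V$ and $\beta^2=2C_1(S/N_l)\log^2T+t_Q\epsilon^2$.

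A *repair* specifies a round $t$, a tracker, an index $i\le q$ and a sign. In that round, after any reset, it performs
$$\tilde\Theta\leftarrow\tilde\Theta\pm\beta\,m_te_i^\top\bar V^{-1/2}.\tag{3}$$
Let $\mathcal Z_l$ be the set of lists of at most $k_l=\lceil C_2(S/N_l)\log T\rceil$ repairs at level $l$.

The learner simulates the trackers under every $z\in\mathcal Z_l$. The prediction $\tilde F^z_{t,l}(x)$ is the sum of $\langle m_t,\tilde\Theta\psi(x)\rangle$ over the two trackers of the cell containing $x$. It is clipped to $[-C_3,C_3]$ and rounded to a multiple of $1/T$. The *width* is
$$w_t(x)=C_4(L+1)\epsilon+\sqrt q\sum_{l=0}^L\beta\,\|\psi(x)\|_{\bar V^{-1}},$$
rounded up to a multiple of $1/T$. Term $l$ uses the head tracker of the level-$l$ cell containing $x$. The width does not depend on the lists. The constants $C_1,\dots,C_4$ are fixed in Appendix D.

**Algorithm.** Since $\|F_t\|_G\le1$ and $G$ is uniformly continuous, there is a fixed finite set $\mathcal A\subset\mathcal X$ with $\max_{\mathcal A}F_t\ge\max_{\mathcal X}F_t-1/T$. Let $o_t$ be the table of all predictions and widths on $\mathcal A$. It takes finitely many values. A *selector* is a deterministic rule mapping each history $(o_1,x_1,Y_1,\dots,o_t)$ to a point of $\mathcal A$. There are finitely many selectors.

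> **Algorithm 1.** Draw a selector from the distribution that minimizes the worst-case expected regret of the following loop. For $t=1,\dots,T$:
> 1. Receive $m_t$ and compute $o_t$.
> 2. Query the point $x_t$ given by the selector, using the measurement (2).
> 3. Form $Y_t$ and update the cells containing $x_t$.

### 4.1 Regret analysis

**Theorem 2.** Suppose that, for every instance and selector, there are

- uniformly bounded random functions $F_{t,l}\in\mathcal P_l$,
- random lists $Z^l\in\mathcal Z_l$, whose sublists $Z_t^l$ of repairs dated at most $t$ are determined before $x_t$ is chosen, and
- a random variable $\zeta\ge0$ with $\mathbb E\zeta^2\le1/T$,

all defined from the instance and the interaction by rules that do not depend on the selector. Suppose also that $\sum_tw_t(x_t)^2\le\Omega$ and that, on $\mathcal A$,
$$\Big|F_t-\sum_lF_{t,l}\Big|+\sum_l\Big|F_{t,l}-\tilde F^{Z_t^l}_{t,l}\Big|\le w_t+\zeta.\tag{4}$$
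Then Algorithm 1 satisfies
$$\mathbb E\mathcal R_T\le C\sum_{l=0}^L\sqrt{TN_l\log|\mathcal Z_l|\log T}+C(L+1)\sqrt{T(\Omega+1)}.$$

The proof is in Appendix C. Coarse levels have many repairs and few cells, while fine levels have the reverse. The bound pairs each list with the number of cells at its own level. In addition, the widths are not multiplied by any power of $N_l$. Both properties are used to reach the lower bound.

**Theorem 3 (Minimax rate).** Under Assumptions 1–2, for large $T$ and every $r$, Algorithm 1 has expected regret at most $C\sqrt{TS}\log^{7/2}T$. Hence
$$c\sqrt{TS}\le\mathfrak R_T(r)\le C\sqrt{TS}\,\log^{7/2}T.$$

The proof is in Appendix D. Since $\kappa<1$, the regret is sublinear for all $\nu>0$ and $\alpha\ge0$.

## 5 Conclusion and limitations

For Matérn inputs and polynomial output spectra, we determined the regret exponent against adaptive objectives at every measurement rank. Full observation acts as a doubling of the spectral decay exponent, and an explicit number of channels already achieves this gain.

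Several limitations remain. Algorithm 1 solves a very large finite game, so it establishes the rate but is not practical. The bounds differ by a polylogarithmic factor, and we do not treat other output spectra. The lower bound uses objectives that depend on both $f$ and past data, and weaker environments may permit smaller regret. Finally, the upper bound for $r=1$ uses a designed channel. For learners restricted to the objective value itself, we prove only the lower bound.

## Appendix A. Standard results

**(F1)** The RKHS of $G$ is the restriction to $\mathcal X$ of the Sobolev space $H^s(\mathbb R^d)$, with an equivalent norm [16, Chapter 10].

**(F2)** On the unit cube, $\|u-\Pi_0u\|_\infty\le C|u|_{H^s}$, where $|\cdot|_{H^s}$ is the Sobolev–Slobodeckij seminorm. This is the Bramble–Hilbert lemma for real orders [17], combined with the Sobolev embedding for $s>d/2$.

**(F3)** Let $\psi_t\in\mathbb R^q$ be predictable with $\|\psi_t\|\le1$, and let $V_t=I+\sum_{i\le t}\psi_i\psi_i^\top$. Then
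$$\sum_{t\le T}\|\psi_t\|^2_{V_{t-1}^{-1}}\le2\log\det V_T\le2q\log(1+T).$$
If $\xi_t$ is conditionally sub-Gaussian with variance proxy $\sigma^2$, then with probability at least $1-\delta$, for all $t$,
$$\Big\|\sum_{i\le t}\xi_i\psi_i\Big\|^2_{V_t^{-1}}\le\sigma^2\big(\log\det V_t+2\log(1/\delta)\big).$$
Both statements are from [18].

**(F4)** For a fixed scalar objective in the unit ball of the RKHS of $G$ and standard Gaussian noise, the minimax expected regret is at least $cT^{(\nu+d)/(2\nu+d)}=c\sqrt{T\cdot T^{1/(1+p)}}$ for large $T$ [3, 4].

## Appendix B. Proof for Theorem 1

**Lemma 1.** There is a constant $N_*$ with the following property. If positive integers $N,k,n$ satisfy
$$N_*\le N\le k,\qquad k^2\le Nv(n),\qquad k^2N^{1+p}\le Tn^{-\alpha},$$
then $\mathfrak R_T(r)\ge c\sqrt{TkN}$.

*Proof.* Since $v(n)\le n^2$, the hypotheses give $k\le n\sqrt N$ and $N\le n^2$. They also give $k\le T$. We will fix a small $\eta\le1/100$ and then a large $N_*\ge100$. Put
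$$\rho^2=\frac{\eta N}k,\qquad \tau^2=\frac{\eta k^2}{nT},\qquad \Delta=\rho\tau\sqrt n=\eta\sqrt{\frac{kN}T}.$$

**Step 1: the operator.** Take $N$ disjoint open cubes of side $h=1/\lceil N^{1/d}\rceil$ in $\mathcal X$. In cube $a$, place a rescaled copy $\varphi_a$ of a fixed smooth compactly supported bump with range $[0,1]$. Let
$$f=\sum_{a=1}^N\varphi_a\theta_a,$$
where the $\theta_a\sim\mathcal N(0,\tau^2I_n)$ are independent and occupy the first $n$ output coordinates.

For integers $i\ge0$ and $b\in\mathbb R^N$, disjointness of the supports gives $\|\sum_ab_a\varphi_a\|_{H^i}^2\le C(i)h^{d-2i}\|b\|^2$. Interpolation extends this to $i=s$. By (F1),
$$\|f\|_{\mathcal H}^2\le Cn^\alpha N^p\|\theta\|^2\le C\eta\,\frac{\|\theta\|^2}{\tau^2Nn}.$$
Fix $\eta$ so that $C\eta\le1/4$. The chi-square tail bound then gives
$$\mathbb P(\|f\|_{\mathcal H}>1)\le\mathbb P(\chi^2_{Nn}>4Nn)\le e^{-Nn/2}.\tag{5}$$
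The noise $\delta_t$ is standard Gaussian on the subspace $M_t\mathbb R^n$, so Assumption 1 holds.

**Step 2: the objectives.** Use $k$ phases of length $T_1=\lfloor T/k\rfloor$, and set $m_t=0$ afterwards. Each phase generates a pair $(A,g)$, described below. At the start of a phase, let $\mathcal G$ consist of the learner's random seed, the interaction so far, and all earlier pairs. Inductively, the $\theta_a$ are independent given $\mathcal G$, with laws $\mathcal N(\mu_a,\Sigma_a)$ and $0\prec\Sigma_a\preceq\tau^2I$.

The environment draws $A$ uniformly from $\{1,\dots,N\}$ and a fresh $g'\sim\mathcal N(0,I_n)$. It sets
$$g=\rho\,\Sigma_A^{-1/2}(\theta_A-\mu_A)+\sqrt{1-\rho^2}\,g'$$
and announces $m=g/\|g\|$ throughout the phase.

Given $A$, the vector $g$ is a linear Gaussian observation of a single $\theta_a$. So is each measurement. This preserves the inductive claim. It also shows that the environment can compute $\mu_a$ and $\Sigma_a$ without the seed.

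**Step 3: uncertainty survives.** Conditioning on $(A,g)$ multiplies $\Sigma_A$ by $1-\rho^2$. Over all phases, this lowers $\sum_a\operatorname{tr}\Sigma_a$ by at most $k\rho^2n\tau^2=\eta Nn\tau^2$.

A measurement adds a matrix $J\succeq0$ with $\operatorname{tr}J\le\min\{r,n\}=n^2/v(n)$ to one precision matrix. Since $\Sigma-(\Sigma^{-1}+J)^{-1}\preceq\Sigma J\Sigma$, all measurements together lower the total trace by at most $T\tau^4n^2/v(n)\le\eta Nn\tau^2$. Using $\Sigma_a^{1/2}\succeq\Sigma_a/\tau$, we always have
$$\frac1{Nn}\sum_a\operatorname{tr}\Sigma_a^{1/2}\ge(1-2\eta)\tau.\tag{6}$$

**Step 4: the favored bump is hard to find.** Fix a phase. Given $\mathcal G$, the triple $(A,g,\theta)$ can be generated in another way. Draw $A$ and standard Gaussian vectors $g,z_1,\dots,z_N$ independently, and set $\theta^0_b=\mu_b+\Sigma_b^{1/2}z_b$. Let $\theta^a$ agree with $\theta^0$ except that
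$$\theta^a_a=\mu_a+\Sigma_a^{1/2}\big(\rho g+\sqrt{1-\rho^2}\,z_a\big).$$
Finally, set $\theta=\theta^A$. The two descriptions agree because, in both, $g$ and the whitened $\theta_A$ are jointly standard Gaussian with correlation $\rho$.

Let $D=\max_a\|\theta^a-\theta^0\|\le\rho\tau(\|g\|+\max_a\|z_a\|)$. Gaussian concentration and $N\le n^2$ give
$$\mathbb ED\le\rho\tau\big(2\sqrt n+\sqrt{2\log N}\big)\le4\Delta.$$

Fix $(\mathcal G,g,z)$. Let $P_a$ be the law of the phase under parameter $\theta^a$ and objective $m$. Let $\omega_a$ be the fraction of the phase spent in cube $a$. The chain rule gives $\mathrm{KL}(P_0\|P_a)\le\frac12T_1D^2E_0\omega_a$. By Pinsker's inequality,
$$E_a\omega_a\le E_0\omega_a+\tfrac12D\sqrt{T_1E_0\omega_a}.$$
Average over $a$ using $\sum_a\omega_a\le1$, and then over $(\mathcal G,g,z)$. This yields
$$\mathbb E\omega_A\le\frac1N+2\Delta\sqrt{T_1/N}\le\frac1N+2\eta\le0.03.\tag{7}$$

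**Step 5: regret.** Define
$$U=\rho\|g\|\,m^\top\Sigma_A^{1/2}m\ge0,\qquad \xi=\max_b|\langle m,\theta_b^0\rangle|+\max_b|\langle m,\mu_b\rangle|.$$
The number $\langle m,\theta_A\rangle-U$ is a convex combination of $\langle m,\theta^0_A\rangle$ and $\langle m,\mu_A\rangle$. Hence the objective has maximum at least $U-\xi$. It is at most $U+\xi$ in cube $A$ and at most $\xi$ elsewhere. The average regret in the phase is therefore at least $U(1-\omega_A)-2\xi$.

The direction $m$ is uniform and independent of $(\|g\|,A,\mathcal G)$, and $\mathbb E\|g\|\ge\sqrt{2n/\pi}$. So (6) gives $\mathbb EU\ge0.78\Delta$. Since $\mathbb EU^2\le\Delta^2$, Cauchy–Schwarz and (7) give $\mathbb E[U\omega_A]\le0.18\Delta$.

Unconditionally, $\theta^0$ has the prior law and is independent of $m$. Also $\mu_b=\mathbb E[\theta_b^0\mid\mathcal G,m]$. The Gaussian maximal inequality and Jensen's inequality give $\mathbb E\xi\le2\tau\sqrt{2\log(2N)}$. Moreover,
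$$\tau/\Delta=\sqrt{k/(\eta Nn)}\le\eta^{-1/2}N^{-1/4}.$$
For $N_*$ large, we get $2\mathbb E\xi\le0.1\Delta$ and $\tau\le\Delta$. Summing over the phases gives
$$\mathbb E\mathcal R_T\ge kT_1\Delta/2\ge T\Delta/4.$$

Finally, $\mathcal R_T\le2T\|\theta\|$. By (5) and Cauchy–Schwarz, the event $\|f\|_{\mathcal H}>1$ contributes at most $2T\tau\sqrt{Nn}\,e^{-Nn/4}\le T\Delta/8$. Hence some $f$ in the unit ball has expected regret at least $T\Delta/8$. ∎

*Proof of Theorem 1.* First take $f=f_1e_1$, $m_t=e_1$ and $\delta_t=\xi_tM_te_1$, with independent standard Gaussian $\xi_t$. Then $y_t=(f_1(x_t)+\xi_t)M_te_1$, so (F4) gives
$$\mathfrak R_T(r)\ge c\sqrt{T\cdot T^{1/(1+p)}}.\tag{8}$$

Next, let $(\alpha',T')$ be either $(\alpha,T)$ or, for finite $r$, $(\alpha/2,Tr^{-\alpha/2})$. Given $N_*\le N\le k$, choose $n=\lceil k^2/N\rceil$ in the first case and $n=\lceil k\sqrt{r/N}\rceil$ in the second. In both cases,
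$$v(n)\ge k^2/N,\qquad Tn^{-\alpha}\ge2^{-\alpha}T'(k^2/N)^{-\alpha'}.$$
So Lemma 1 applies whenever
$$k^{2+2\alpha'}N^{1+p-\alpha'}\le2^{-\alpha}T'.$$

Suppose $T'$ exceeds a large constant. The choice $N=N_*$ permits $kN\ge c(T')^{1/(2+2\alpha')}$, and the choice $N=k$ permits $kN\ge c(T')^{2/(3+p+\alpha')}$. Together with (8) and $T'\le T$, this gives
$$\mathfrak R_T(r)\ge c\sqrt{T\,(T')^{\kappa(\alpha')}}.$$
For smaller $T'$, the same bound follows from (8) alone. ∎

## Appendix C. Proof for Theorem 2

For a distribution $\pi$ on $\mathcal A$, write $\|\cdot\|_\pi$ for the $L^2(\pi)$ norm.

**Lemma 2.** Let $w\ge0$ be a fixed function on $\mathcal A$. Let $X,D,P,\zeta$ be jointly distributed, with $X\sim\pi$, $P\in\mathcal P_l$, $\zeta\ge0$, and $|D-P|\le w+\zeta$ on $\mathcal A$. Then
$$\mathbb E|D(X)|\le\sqrt{qN_l\,\mathbb E\|D\|_\pi^2}+2\sqrt q\Big(\|w\|_\pi+\sqrt{\mathbb E\zeta^2}\Big).$$

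*Proof.* For a cell $Q$ with $\pi(Q)>0$, let $\|\cdot\|_Q$ be the norm of $L^2(\pi(\cdot\mid Q))$. Take an orthonormal basis of the polynomials of degree less than $s$ in this space. Let $\chi(x)^2$ be the sum of their squares at $x$. Then $\|\chi\|_Q^2\le q$, and $|P(x)|\le\chi(x)\|P\|_Q$ for $x\in Q\cap\operatorname{supp}\pi$.

With $Q$ now the cell containing $X$, it follows that
$$|D(X)|\le\chi(X)\Big(\frac{\|D\|_\pi}{\sqrt{\pi(Q)}}+\|w\|_Q+\zeta\Big)+w(X)+\zeta.$$
Apply Cauchy–Schwarz to each term, using
$$\mathbb E\frac{\chi(X)^2}{\pi(Q)}\le qN_l,\qquad \mathbb E\chi(X)^2\le q,\qquad \mathbb E\|w\|_Q^2=\|w\|_\pi^2.\qquad∎$$

*Proof of Theorem 2.* **Step 1: reduction to a prior.** There are finitely many selectors, and the regret lies in $[0,2T]$. By the minimax theorem, it suffices to find, for each finitely supported prior on instances, a randomized selector with the stated Bayes regret.

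Fix such a prior. Let $x_t^*$ maximize $F_t$ on $\mathcal A$, with ties broken by a fixed rule, and let $\mathcal F_t=\sigma(o_1,x_1,Y_1,\dots,o_t)$. We use Thompson sampling: draw $x_t$, with fresh randomness, from the conditional law $\pi_t$ of $x_t^*$ given $\mathcal F_t$. Drawing these choices in advance for every history expresses this rule as a mixture of selectors. Given $\mathcal F_t$, the point $x_t$ is independent of $F_t$ and of all the $Z_t^l$.

**Step 2: reveal the lists from fine to coarse.** Define
$$\mathcal F_t^l=\mathcal F_t\vee\sigma(Z_t^l,\dots,Z_t^L),\qquad \bar F_t^l=\mathbb E[F_t\mid\mathcal F_t^l],\qquad D_t^l=\bar F_t^l-\bar F_t^{l+1},$$
with $\mathcal F_t^{L+1}=\mathcal F_t$. We have $\mathbb EF_t(x_t)=\mathbb E\bar F_t^{L+1}(x_t)=\mathbb E\bar F_t^{L+1}(x_t^*)$. Therefore
$$\mathbb E[F_t(x_t^*)-F_t(x_t)]=\mathbb E(F_t-\bar F_t^0)(x_t^*)+\sum_{l=0}^L\mathbb ED_t^l(x_t^*).\tag{9}$$
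By (4), $F_t$ is within $w_t+\zeta$ of an $\mathcal F_t^0$-measurable function. Since $w_t$ is $\mathcal F_t$-measurable, the first term of (9) is at most $2\mathbb Ew_t(x_t)+2T^{-1/2}$.

Again by (4), $F_t$ is within $w_t+\zeta$ of
$$\sum_{i\le l}F_{t,i}+\sum_{i>l}\tilde F_{t,i}^{Z_t^i}.$$
The first sum lies in $\mathcal P_l$. The second is $\mathcal F_t^{l+1}$-measurable, so it cancels in $D_t^l$. Thus $D_t^l$ is within $2w_t+\zeta'$ of a random element of $\mathcal P_l$, where
$$\zeta'=\mathbb E[\zeta\mid\mathcal F_t^l]+\mathbb E[\zeta\mid\mathcal F_t^{l+1}],\qquad \mathbb E(\zeta')^2\le4/T.$$
Apply Lemma 2 conditionally on $\mathcal F_t$, with $X=x_t^*$, and then Jensen's inequality:
$$\mathbb ED_t^l(x_t^*)\le\sqrt{qN_l\,\mathbb ED_t^l(x_t)^2}+4\sqrt q\Big(\sqrt{\mathbb Ew_t(x_t)^2}+T^{-1/2}\Big).\tag{10}$$

**Step 3: charge each level to its own entropy.** Fix $l$, and let $\mathcal I_t=I(Z_t^l;Y_t\mid\mathcal F_t^{l+1},x_t)$ be the conditional mutual information. The difference
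$$\mathbb E[Y_t\mid\mathcal F_t^l,x_t]-\mathbb E[Y_t\mid\mathcal F_t^{l+1},x_t]$$
is within $2/T$ of $D_t^l(x_t)$. By Pinsker's inequality, its mean square is at most $2\Lambda^2\mathcal I_t$. Hence
$$\mathbb ED_t^l(x_t)^2\le4\Lambda^2\mathcal I_t+8/T^2.\tag{11}$$

Let $\mathsf h_t=H(Z_t^l\mid\mathcal F_t^{l+1})$. Conditioning also on $x_t$ leaves this entropy unchanged, so
$$H(Z_t^l\mid\mathcal F_t^{l+1},x_t,Y_t)=\mathsf h_t-\mathcal I_t.$$
The $\sigma$-field $\mathcal F_{t+1}^{l+1}$ contains $\mathcal F_t^{l+1}$, $x_t$ and $Y_t$. The chain rule therefore gives
$$\mathsf h_{t+1}\le\mathsf h_t-\mathcal I_t+H(Z_{t+1}^l\mid Z_t^l).$$
Also $\mathcal I_T\le\mathsf h_T$, and $Z_t^l$ is a function of $Z_{t+1}^l$. Summing,
$$\sum_{t\le T}\mathcal I_t\le H(Z_1^l)+\sum_{t<T}H(Z_{t+1}^l\mid Z_t^l)=H(Z_T^l)\le\log|\mathcal Z_l|.\tag{12}$$

Sum (9) over $t$, and use (10)–(12) with Cauchy–Schwarz. Restricting the benchmark to $\mathcal A$ costs at most $1$. This proves the theorem. ∎

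## Appendix D. Proof for Theorem 3

We verify the hypotheses of Theorem 2. For a level-$l$ cell $Q$, put $b_Q=\sup_Q\|f_{I_l}-h_l\|$.

**Lemma 3.** We have $\sup_{\mathcal X}\|f-\Pi_Lf\|\le C\epsilon$. For each $l\le L$, we also have $\sup_{\mathcal X}(\|h_l\|+\|u_l\|)\le C_3$ and, summing over level-$l$ cells,
$$\sum_Q\Big(b_Q^2+\sup_Q\|u_l\|^2\Big)\le C\epsilon^2S/N_l.$$

*Proof.* We first show that
$$(n_l+1)^{-\alpha}N_l^{-p}\le2^d\epsilon^2S/N_l.\tag{13}$$
For $l=L$, this follows from $S<N_L\le2^dS$ and $S^{1+p}\ge T$.

For $l<L$, maximality of $n_l$ gives $n_l+1>\min\{W(N_l),\sqrt{rW(N_l)}\}$. So it suffices to prove, for the pairs $(\alpha',T')$ of Appendix B, that
$$N^{1-p}W(N)^{-\alpha'}\le S^2/T'\qquad\text{for }1\le N\le S.$$
The logarithm of the left side is affine in $\log N$ on $[1,\sqrt S]$ and on $[\sqrt S,S]$. At $N=1$, $\sqrt S$ and $S$, the inequality reads
$$S^{2+2\alpha'}\ge T',\qquad S^{(3+p+\alpha')/2}\ge T',\qquad S^{1+p}\ge T'.$$
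All three hold because $S\ge\max\{1,(T')^{\kappa(\alpha')}\}$. This proves (13).

Rescaling (F2) gives $\sup_Q|u-\Pi_lu|^2\le CN_l^{-p}|u|^2_{H^s(Q)}$. The squared seminorms over disjoint cells sum to at most $|u|^2_{H^s(\mathcal X)}$. Summing over cells and coordinates, with (F1) and Assumption 2, gives
$$\sum_Q\sup_Q\|f_{>n}-\Pi_lf_{>n}\|^2\le C(n+1)^{-\alpha}N_l^{-p}.\tag{14}$$
We also have $\|f_{>n}(x)\|^2\le(n+1)^{-\alpha}$. Together with (14), this bounds $h_l$ and $u_l$ uniformly.

For $f-\Pi_Lf$, apply (14) with $n=0$ and (13) at level $L$. For $b_Q$ with $l<L$, apply (14) with $n=n_{l+1}$ and (13) at level $l+1$; at level $L$ we have $b_Q=0$. For $u_l$ with $l\ge1$, apply (14) with $n=n_l$ at levels $l$ and $l-1$, and then (13). For $u_0$, apply (14), the pointwise bound on $f_{>n_0}$, and (13). ∎

*Proof of Theorem 3.* **Step 1: local regression.** Write $h_l=\Theta\psi$ on a cell $Q$. Summing over its past visits,
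$$(\hat\Theta-\Theta)V^{1/2}=\Big(-\Theta+\sum(f_{I_l}-h_l)(x_t)\psi(x_t)^\top+\sum\big(\hat y_{t,I_l}-f_{I_l}(x_t)\big)\psi(x_t)^\top\Big)V^{-1/2}.$$
The first term has Hilbert–Schmidt norm at most $C$. The second has norm at most $\sqrt{t_Q}\,b_Q$, because $\sum\psi\psi^\top\preceq V$.

For the third, apply (F3) to each coordinate and cell. There are at most $CT^3$ such pairs. The variance proxies of the coordinates in $I_l$ sum to at most
$$\sum_{j\le n_l}6/a_j^2\le Cv(n_l)\log T.$$
A union bound gives an event $\mathcal E$ of probability at least $1-T^{-2}$ on which, for all cells and times,
$$\|(\hat\Theta-\Theta)V^{1/2}\|_{\rm HS}^2\le C_1v(n_l)\log^2T+3t_Qb_Q^2.\tag{15}$$
This fixes $C_1$. If $I_l$ is empty, the left side is zero.

**Step 2: the correct lists.** For each tracker, let $\Theta$ be the true coefficient of its head or tail, and let $E=(\Theta-\tilde\Theta)\bar V^{1/2}$. In round $t$, while some $i$ has $|\langle m_t,Ee_i\rangle|>\beta$, take the least such $i$ and perform the repair (3) with the sign of this inner product. Append it to $Z^l$. Treat the trackers in a fixed order, and stop appending at level $l$ once $k_l$ repairs have been used. Then $Z_t^l$ is determined before $x_t$.

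Each repair lowers $\|E\|_{\rm HS}^2$ by at least $2\beta^2-\beta^2\|m_t\|^2\ge\beta^2$. When no repair is due,
$$|\langle m_t,(\Theta-\tilde\Theta)\psi(x)\rangle|\le\sqrt q\,\beta\,\|\psi(x)\|_{\bar V^{-1}}\qquad\text{for all }x\in Q.\tag{16}$$

**Step 3: the budget suffices on $\mathcal E$.** By Lemma 3, the tail trackers of level $l$ need at most $\sum_Q\|\Theta\|_{\rm HS}^2/\epsilon^2\le CS/N_l$ repairs in total.

A head tracker is reset at most $C\log T$ times, by (F3). By (15), between consecutive resets it needs at most $\lfloor\lambda_l+\lambda_Q\rfloor$ repairs, where
$$\lambda_l=\frac{v(n_l)N_l}{2S},\qquad \lambda_Q=\frac{3b_Q^2}{\epsilon^2}.$$
If $v(n_l)\le S/N_l$, then $\lambda_l\le1/2$, and so $\lfloor\lambda_l+\lambda_Q\rfloor\le2\lambda_Q$. Otherwise $v(n_l)\le S^2/N_l^3$, and so $\lambda_l\le S/N_l^2$. In both cases, Lemma 3 bounds the sum over the $N_l$ cells by $CS/N_l$.

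Hence, for $C_2$ large, the budget $k_l$ is never exhausted on $\mathcal E$. There are at most $4qTN_l$ possible repairs at level $l$, so
$$\log|\mathcal Z_l|\le k_l\log(4qTN_l+1)\le C(S/N_l)\log^2T.\tag{17}$$

**Step 4: approximation and widths.** Set $F_{t,l}=\langle m_t,h_l+u_l\rangle\in\mathcal P_l$. Since $|F_{t,l}|\le C_3$, clipping does not increase the prediction error. Rounding costs at most $1/T\le\epsilon$ per level. On $\mathcal E$, inequality (4) therefore holds with $\zeta=0$ for $C_4$ large, by (1), (16) and Lemma 3.

Off $\mathcal E$, the left side of (4) is at most $C(L+1)$. So $\zeta=C(L+1)\mathbf 1_{\mathcal E^c}$ is valid, and $\mathbb E\zeta^2\le1/T$ for large $T$.

After the resets of any round, each head tracker has $\bar V\preceq V$ and $\det V\le2\det\bar V$. Hence $V\preceq2\bar V$. By (F3), the sum of $\|\psi(x_t)\|_{\bar V^{-1}}^2$ over the visits to one cell is at most $C\log T$. At each level, the largest values of $\beta^2$ in the different cells sum to at most
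$$2C_1S\log^2T+T\epsilon^2\le CS\log^2T.$$
Since $L+1\le C\log T$, Cauchy–Schwarz over the levels gives
$$\sum_tw_t(x_t)^2\le C(L+1)^2S\log^3T\le CS\log^5T.\tag{18}$$

Substituting (17) and (18) into Theorem 2 yields
$$\mathbb E\mathcal R_T\le C\sqrt{TS}\,\log^{5/2}T+C\sqrt{TS}\,\log^{7/2}T.$$
Together with Theorem 1, this completes the proof. ∎
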